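# On the number of components of the space of coefficients of a Feed Forward Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valluri and Campbell proved that the neural networks equivalent to a given one form a semialgebraic set. We show how complicated this set can be. For input dimension $d\le w$ and $L\ge 8$ hidden layers of width $w\ge 60$, we construct an equivalence class with $2^{\Omega(w^2L^2d\log(2w/d))}$ connected components. They come from locally identifiable networks, no two of which are related by permuting and rescaling neurons. We prove a matching upper bound on the sum of all Betti numbers whenever $L\le w^{O(1)}$ or $w=O(d)$. It follows that every quantifier-free description of this class needs exponentially many polynomials or exponentially large degree.

## 1 Introduction

A neural network is trained and inspected through its coefficients, but it is used through its associated function. To interpret the coefficients, one needs to know how many essentially different choices of them give the same function.

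Valluri and Campbell [16] showed that these choices form a semialgebraic set, and asked how to compute polynomials defining it. Their theorem implies that an equivalence class has finitely many connected components, but it states no bound.

More is known for shallow or generic networks. For one hidden layer, Petzka, Trimmel and Sminchisescu [11] studied the symmetries, and Dereich and Kassing [5] counted the components of the set of minimal representations. Gegenfurtner, Grillo and Montúfar [7] described the generic classes of three-layer bottleneck networks. For deep networks, Grigsby, Lindsey and Rolnick [8] found mechanisms that produce hidden symmetries, while Grillo and Montúfar [9] showed that most architectures contain networks with none. The familiar discrete operations, permuting neurons and reversing their orientations, allow at most $(2^ww!)^L=2^{O(wL\log w)}$ choices in $L$ hidden layers of width $w$.

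In this paper we show that the largest number of components is

$$2^{\Theta(w^2L^2d\log(2w/d))}$$

for $1\le d\le w$, $w\ge60$ and $L\ge8$, provided that $L\le w^{O(1)}$ or $w=O(d)$. The lower bound needs neither proviso. The number can be written as $R^{\Theta(N)}$, where $N$ is the number of coefficients and $R=(2w/d)^{dL}$. Up to a constant in the exponent, $R$ is the largest number of linear regions (see [10]). Thus each coefficient can contribute as many isolated choices as a fixed power of the number of regions. For one input and width $60$ the answer is $2^{\Theta(N^2)}$. For eight hidden layers and $d=w$ it is $2^{\Theta(N^{3/2})}$. In contrast, a set defined by polynomially many inequalities of polynomial degree has $2^{O(N\log N)}$ components.

In section 2 we recall bounds on the topology of semialgebraic sets. In section 3 we explain how the corners of a function determine coefficients, and we build a network that tests its own weights for integrality. In section 4 we place it inside a larger network whose remaining coefficients cannot move. In section 5 we prove the upper bound and the main theorem.

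## Acknowledgements

Recovering weights from the points where a function bends is an idea of Rolnick and Kording [13] and of Phuong and Lampert [12], developed further in [8, 9]. Composed zigzags come from [10, 15]. Storing a table in the weights and counting sign patterns layer by layer are techniques from the study of VC dimension [1, 2].

## 2 Semialgebraic Sets

We write $\beta_j(X)$ for the rational Betti numbers of $X$ and $\beta(X)$ for their sum. A *sign cell* of a list of real functions is a non-empty set obtained by prescribing the sign $-$, $0$ or $+$ of each. Logarithms have base $2$.

**Theorem 2.1** (Basu, Pollack and Roy [3]). *There is an absolute constant $C$ such that, for $s$ polynomials of degree at most $D$ on $\mathbb R^n$, the number $(CD(1+s/n))^n$ bounds both of the following:*

1. *the total number of components of their sign cells;*
2. *$\beta(X)$, for any $X$ formed by unions and intersections from weak inequalities in these polynomials.*

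**Theorem 2.2** (Gabrielov, Vorobjov and Zell [6]). *Let $\Omega\subset\mathbb R^a\times\mathbb R^b$ be open and semialgebraic, with projection $Y\subset\mathbb R^a$. Put $\Omega_p=\{(\theta,x_1,\dots,x_p):(\theta,x_i)\in\Omega\text{ for all }i\}$. Then $\beta_j(Y)\le\sum_{p=1}^{j+1}\beta_{j+1-p}(\Omega_p)$.*

We need two consequences of Theorem 2.1. The first is a multi-degree bound of the kind studied in [4].

**Proposition 2.3.** *Consider $s$ polynomials in $(\theta,x)\in\mathbb R^a\times\mathbb R^b$, of degree at most $D$ in $\theta$ and at most $1$ in $x$. With $n=a+b$, they have at most $(4C(1+s/n))^nD^a$ sign cells.*

*Proof.* Rescale $x$ so that every cell meets $\mathbb R^a\times(-1,1)^b$. Substitute $x_i=T_D(u_i)$, where $T_D$ is the Chebyshev polynomial, and add the $b$ polynomials $1-T_D(u_i)^2$. The set $\{T_D^2<1\}$ consists of $D$ disjoint open intervals, each mapped onto $(-1,1)$. So every old cell gives at least $D^b$ components of a new cell. Apply Theorem 2.1 with degree $2D$ and divide by $D^b$. ∎

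**Proposition 2.4.** *Suppose that finitely many continuous functions on $\mathbb R^n$ have $\sigma$ sign cells, each of which is also a sign cell of at most $s$ polynomials of degree at most $D$, where $D\ge2$. Then every open union $\Omega$ of these cells satisfies $\beta(\Omega)\le2\sigma(CD(1+(s+1)/n))^n$.*

*Proof.* Intersect everything with an open ball large enough to preserve the homotopy type of $\Omega$. By Poincaré duality, $\beta(\Omega)$ equals the total dimension $\beta^c(\Omega)$ of compactly supported cohomology.

The sets where at least $j$ of the functions vanish form a closed filtration of $\Omega$. Its successive differences are topological disjoint unions of cells. So $\beta^c(\Omega)$ is at most the sum of $\beta^c$ over the cells.

A cell equals $A\setminus A'$, where $A$ is obtained by weakening its strict inequalities and $A'\subset A$ is the set where one of them becomes an equality. Both sets are compact, so $\beta^c(A\setminus A')\le\beta(A)+\beta(A')$. Now apply Theorem 2.1. ∎

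**Example 2.5.** Require of $y\in[0,M]$ that $|y-v-\frac12|\ge\frac12$ for every integer $0\le v<M$. The solutions are the $M+1$ integers in $[0,M]$. We will impose such a condition on many weights at once, with the input of the network ranging over the values $v$.

## 3 Neural Networks

Write $[z]_+=\max\{z,0\}$. All networks to be counted are fully connected, with $d$ inputs, $L$ hidden layers of width $w$, and one output.

**Definition 3.1.** As in [16], a *neural network* $\mathcal N\in\mathbb R^N$ gives each neuron its weights, a bias and a threshold $t$. The neuron returns $\max\{z,t\}$, where its *pre-activation* $z$ is an affine function of the preceding layer. We denote the associated function by $\nu_{\mathcal N}$, and put $\mathcal S_{\mathcal N_0}=\{\mathcal N:\nu_{\mathcal N}\equiv\nu_{\mathcal N_0}\}$. For $d\le w$ we have $N=\Theta(w^2L)$.

**Remark 3.2.** Since $\max\{z,t\}=t+[z-t]_+$, an invertible polynomial change of the biases removes the hidden thresholds from the function. We then have $\nu_{\mathcal N}=\max\{f_\theta,t_{\rm out}\}$, where $\theta$ lists the weights and biases,

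$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=[z^l]_+\quad(1\le l\le L),$$

and $f_\theta$ is affine in $h^L$. A *rescaling* multiplies the incoming weights and bias of each hidden neuron by a positive number, and divides its outgoing weights by that number.

**Definition 3.3 (Mark).** A point $x$ is a *mark* of a hidden neuron $v$ if $f_\theta(x)>0$, the function $f_\theta$ is not affine near $x$, and $z_v$ is the only hidden pre-activation vanishing at $x$.

Let $v$ lie in layer $l$, and let $I$ be a set of neurons of layer $l-1$. We call $v$ *locked on $I$* if it has $|I|$ marks at which the vectors $h^{l-1}$ are affinely independent and the neurons of layer $l-1$ outside $I$ have negative pre-activation. If $I$ is the whole layer, we simply say *locked*.

**Lemma 3.4.** *Let $x$ be a mark of $v$ for $\theta$, and let $\theta'$ be sufficiently close to $\theta$.*

1. *For $\theta'$, the neuron $v$ has a mark near $x$, with the same signs of all pre-activations. Hence being locked on $I$ is an open condition.*
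2. *If $[f_{\theta'}]_+\equiv f_\theta$, then $z_v(x)=0$ for $\theta'$ as well.*

*Proof.* Near $(\theta,x)$ all other pre-activations keep their signs. So $z_v$ is affine in the input, and the output is an affine function plus $\omega[z_v]_+$. Here $\omega$ is the sum of the products of weights along active paths from $v$ to the output. The output fails to be affine exactly when $\omega\ne0$ and $\nabla z_v\ne0$. These conditions are open, which gives (1).

In (2), the function $f_{\theta'}$ equals $f_\theta$ near $x$, so it is not affine there. Some pre-activation must vanish at $x$, and only $z_v$ can. ∎

**Definition 3.5 (Rigid network).** Suppose $\min f_\theta=0$. We call $\theta$ *rigid* if every hidden neuron has a mark, and every $\theta'$ sufficiently close to $\theta$ with $[f_{\theta'}]_+\equiv f_\theta$ is a rescaling of $\theta$.

In particular, a rigid network is locally identifiable up to rescaling (compare [14]).

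**Lemma 3.6.** *Let $\theta$ be rigid. Its rescalings, with arbitrary hidden thresholds and $t_{\rm out}\le0$, form a connected component of the class of networks with associated function $f_\theta$.*

*Proof.* This set is connected and lies in the class. If $\max\{f_{\theta'},t\}\equiv f_\theta$, then $t\le0$ and $[f_{\theta'}]_+\equiv f_\theta$. So the set is open in the class, by rigidity.

A neuron with a mark lies on a path of non-zero weights from an input to the output. Along a convergent sequence of rescalings, its factor is therefore bounded away from $0$ and $\infty$. So the set is also closed. ∎

We now implement Example 2.5. Fix integers $q\ge2$, $r\ge1$ and $1\le k\le q$, and put

$$\kappa=\lfloor 2q/k\rfloor,\qquad M=\kappa^r,\qquad n=2q^2r,$$

$$\Lambda=\{0,\dots,nM-1\}\times\{0,\dots,M-1\}^{k-1},$$

$$\Gamma=\{y\in\mathbb Z^n: eM^k<y_e<(e+1)M^k\text{ for }0\le e<n\}.$$

The *address* of $p\in\Lambda$ is $e=\lfloor p_1/M\rfloor$. We write $e=(2q\lambda+a)q+b$ with $0\le\lambda<r$, $0\le a<2q$ and $0\le b<q$.

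**Lemma 3.7.** *For $y\in[0,nM^k]^n$ there is a network, the* checker, *with input $p\in\mathbb R^k_{\ge0}$ and $4r+2$ ReLU layers of width less than $13q$. Its last layer is a single neuron $G_y(p)$, and the following hold.*

1. *Layer $4\lambda+3$ contains $2q$ neurons $A_a$, and layer $4\lambda+4$ contains $q$ neurons $B_b$. The weight from $A_a$ to $B_b$ is $y_e$. No other coefficient depends on $y$.*
2. *If $p\in\Lambda$ has address $e$, then in these two layers $A_a=1$, the other $A$'s vanish, $B_b$ has pre-activation $y_e$, and the other $B$'s have negative pre-activation.*
3. *If $y\in\Gamma$, then $G_y\equiv0$. If also $0<\|y'-y\|_\infty<1$, then $G_{y'}(p)>0$ for some $p\in\Lambda$.*

*Proof.* Non-negative quantities, including $p$, can be copied from layer to layer. On integers, the step $[t-c+1]_+-[t-c]_+$ is the indicator of $t\ge c$. For each $\lambda$ we use four layers, which we describe on inputs in $\Lambda$.

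- The first computes $2q+1$ steps of $p_1$. Their differences are the indicators $I_a$ of $\lfloor p_1/(qM)\rfloor=2q\lambda+a$.
- The second copies the $I_a$ and computes $q+1$ steps of $\rho=p_1-qM\sum_a(2q\lambda+a)I_a$. Their differences are the indicators $J_b$ of $\lfloor\rho/M\rfloor=b$.
- The third sets $A_a=I_a$ and copies the $J_b$.
- The fourth computes $B_b=[\sum_a y_{(2q\lambda+a)q+b}A_a-(nM^k+1)(1-J_b)]_+$.

These layers need width $4q+2$ and give (1) and (2). One more neuron per layer accumulates the sum $Y$ of all the $B$'s. At address $e$ we have $Y=y_e$.

In parallel we compute a penalty. On $[0,1]$, the zigzag $\Delta_j(t)=\operatorname{dist}(jt,2\mathbb Z)$ needs $j$ neurons, and $\Delta_i\circ\Delta_j=\Delta_{ij}$. Moreover $\Delta_j(2t/j)=2\operatorname{dist}(t,\mathbb Z)$ for $0\le t\le j/2$. Use $j=(2q)^2(2\kappa)^r\ge2nM$ for $p_1$, and $j=2^2\kappa^r$ for the other $p_i$. This takes $r+2$ layers of width $6q$.

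In layer $r+3\le4r$, take the positive parts of these $k$ outputs and of the $k$ differences $p_i-\max_\Lambda p_i$. Their sum $D$ vanishes on $\Lambda$ and is at least the $\ell^1$ distance from $p$ to $\Lambda$. The total width is at most $11q+3<13q$.

Let $V=\sum_iM^{k-i}p_i$. The last two layers compute

$$G_y=\Big[\tfrac12-\big|Y-V-\tfrac12\big|-KD\Big]_+,$$

where $K$ is an $\ell^1$ Lipschitz constant for $Y-V$, valid for all $y$ in the box. If $y\in\Gamma$, then $\frac12-|Y-V-\frac12|\le0$ on $\Lambda$, and so $G_y\equiv0$.

At address $e$, the function $V$ takes every integer value in $[eM^k,(e+1)M^k)$. If $0<|y'_e-y_e|<1$, then $G_{y'}>0$ at the point with $V=\lfloor y'_e\rfloor$. ∎

## 4 Constructing Equivalent Neural Networks

Lemma 3.7 gives many isolated points in a slice of an equivalence class. They could still be joined by moving the other coefficients. To prevent this we build a *host* network whose neurons are locked, and add the checker as a small perturbation. Each neuron of the checker is played by two neurons of the host, whose effects on the host cancel.

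Let $w\ge60$ and $L\ge8$. Take

$$q=\lfloor w/30\rfloor,\quad r=\lfloor L/4\rfloor-1,\quad k=\min\{d,q\},\quad m=w-2q,\quad S=m-\tfrac14.$$

Number the neurons of each layer $l\ge2$ by $j=0,\dots,w-1$, with standard basis vectors $\mathbf e_j$. Call $j$ *high* if $j\ge m$, and *low* otherwise. For $0\le\lambda<r$, layer $4\lambda+5$ is a *source layer* and the next one is a *target layer*. The weights from the high neurons of a source layer to the high neurons of its target layer form a *free block*.

Define a linear map $Z:\mathbb R^2\to\mathbb R^w$ by

$$Z(g,\mu)_1=\mu-g,\qquad Z(g,\mu)_j=g-j\mu\quad(j\ne1).$$

For $\mu>0$ we call $g/\mu$ the *ratio* of $Z(g,\mu)$. Coordinate $j$ vanishes exactly at ratio $j$. Put $\gamma(\tau)=[Z(\tau,1)]_+$ and $\mu(h)=h_0+h_1$, so that $\mu(\gamma(\tau))=\max\{1,\tau,1-\tau\}$.

**Definition 4.1 (Profiles).** The vectors $\gamma(0),\gamma(2),\gamma(3),\dots,\gamma(w)$ form a basis. So $c\in\mathbb R^w$ is determined by the values of $\varphi(\tau)=c\cdot\gamma(\tau)$ at these points. The *tall profile* has

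$$\varphi(i)=(-1)^{w-i+1}w^2\quad(2\le i\le w),\qquad\varphi(0)=-\varphi(2).$$

The *short profile* replaces each positive value $\varphi(i)$ with $i>m$ by $Si$. Let $c^l$ be short for source layers and tall otherwise. Put $\psi(\tau)=\varphi(\tau)/\mu(\gamma(\tau))$.

**Remark 4.2.** The function $\varphi$ bends only at $0,\dots,w-1$, and $\psi$ is constant on $(-\infty,0]$ and on $[1,2]$. The following facts are read off from the prescribed values.

1. We have $c_0=\varphi(2)/2$ and $c_1=-\varphi(2)$. For $j\ge2$, the number $c_j$ is the second difference of $\varphi$ at $j$, and it is non-zero. For $j\ge3$ the signs alternate, and $|c_j|=4w^2$ in the tall profile.
2. On each interval in $\mathcal I=\{(0,1),(2,3),(3,4),\dots,(w-1,w)\}$, the function $\psi$ is strictly monotone. It takes all values in $[0,w)$ there, except for the short profile to the right of $m$, where it still takes all values in $[0,m-1]$.
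3. Let $\mathcal O=(-\infty,0)\cup\{S\}\cup[w,\infty)$. Then $\psi$ maps $\mathcal O\cup\{0,\dots,w-1\}$ into $\mathcal O$. It is negative at $S$ and on $[w,\infty)$.
4. The short profile satisfies $\varphi(\tau)\le S\tau$ for all $\tau\ge m-\frac12$.

**Definition 4.3 (Host).** Let $n_1=w-k+1$. The first layer of the host $\theta^\circ$ consists of

$$[x_1-i]_+\ \ (1\le i\le n_1-2),\qquad[i-x_1]_+\ \ (i=n_1-1,n_1),\qquad[x_i]_+\ \ (2\le i\le k).$$

The first $n_1$ of these and the constants span exactly the continuous piece-wise linear functions of $x_1$, with corners among $1,\dots,n_1$, whose successive slopes $\sigma_0,\dots,\sigma_{n_1}$ satisfy

$$\sigma_{n_1}=\sigma_{n_1-2}-\sigma_0.\tag{1}$$

Let $P:\mathbb R\to\mathbb R^2$ be the path with these corners that equals $(-1,0)$ on $(-\infty,1]$ and that, for $2\le i\le n_1+1$, has $P(i)=(w,1)$ for even $i$ and $P(i)=(-1,1)$ for odd $i$. It satisfies (1). With $E_i=\mathbf e_{2i+1}+\mathbf e_{2i+2}$, the rest of the host is

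$$z^2=Z(P(x_1))-\sum_{i=2}^k[x_i]_+E_i,\qquad z^{l+1}=Z\big(c^l\cdot h^l,\mu(h^l)\big)\quad(2\le l<L),\qquad f=\sum_jh^L_j.$$

If $z^l$ has ratio $\tau$, then $z^{l+1}$ has ratio $\psi(\tau)$. Rows $0$ and $1$ alone give

$$\mu(h^{l+1})\ge\max\{\mu(h^l),|c^l\cdot h^l|\}.\tag{2}$$

**Lemma 4.4.** *Let $F_l(g,\mu)$ be the output of the host when $z^l=Z(g,\mu)$. Suppose that the ratio lies in $\mathcal O$, or that $(g,\mu)=(-1,0)$. Then $F_l>0$, no pre-activation in layers $l,\dots,L$ vanishes, and locally $F_l=K(g-\tau^*\mu)$ for some $K\ne0$ and $0<\tau^*<w$.*

*Proof.* The first two claims follow from (2) and Remark 4.2(3). At $(-1,0)$ we use that $h^l=\gamma(0)$.

If $g<0$, only neuron $1$ is active. By homogeneity $F_l$ is a positive multiple of $\mu-g$.

Otherwise the ratio is $S$ or at least $w$. If $l=L$, then $F_l$ is the sum of $g-j\mu$ over the active $j$, and $\tau^*$ is their mean. If $l<L$, the next ratio is negative, so $F_l$ is a positive multiple of $\mu(\tau-\varphi(\tau))$, where $\tau=g/\mu$. The relevant affine piece of $\tau-\varphi(\tau)$ changes sign in $(m-1,m)$ or in $(w-1,w)$. ∎

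**Lemma 4.5.** *For every $\theta$ sufficiently close to $\theta^\circ$, the high neurons of target layers are locked on the low neurons of the preceding layer, and all other hidden neurons are locked. There are also $w+1$ points with $f_\theta>0$ and affinely independent $h^L$. These points and the locking marks can be chosen to satisfy:*

$(*)$ *for each free block, all high neurons of its source layer, or all high neurons of its target layer, have negative pre-activation.*

*Proof.* By Lemma 3.4(1) it suffices to treat $\theta^\circ$. At all points used below, the layers $l\ge3$ have a ratio. By Remark 4.2(4), a ratio of at least $m$ in a source layer is followed by a ratio of at most $S$. This gives $(*)$. Unless stated otherwise, we work on the line $x_2=\dots=x_d=-1$.

*Reaching a given ratio.* Each $\tau\in[0,w)$ is the ratio of $z^2$ at a point of $(1,2)$, where $\mu<1$. It is also the ratio at a point of each $(i,i+1)$ with $2\le i\le n_1$, where $\mu=1$. Take successive preimages under $\psi$ in $(0,1)$. For any $l\ge2$ we obtain two points at which $z^l=\mu Z(\tau,1)$, with different $\mu>0$. No earlier pre-activation vanishes at these points, and the ratio is strictly monotone near them.

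*Recognizing a mark.* Suppose that no pre-activation before layer $l\ge2$ vanishes, and that the ratio of $z^l$ passes strictly monotonically through $j$. If $l<L$, then $\psi(j)\in\mathcal O$ and Lemma 4.4 applies to layer $l+1$. The coefficient $\omega$ of $h^l_j$ in the output is $Kc_j$ for $j\ge2$, and $K(c_j-\tau^*)$ for $j\le1$. It is non-zero by Remark 4.2(1), since $|c_0|,|c_1|>w$. If $l=L$, then $\omega=1$. In both cases the point is a mark.

*Layers $l\ge3$.* For neuron $j$, solve $\psi(\tau)=j$ in each interval of $\mathcal I$. For a high target neuron use only the $m-1$ intervals to the left of $m$. The resulting vectors $\gamma(\tau)$ are linearly independent, since their last non-zero coordinates differ. Two different positive multiples of each occur as $h^{l-1}$ at marks of $j$. This gives $w$ affinely independent vectors, or $m$ of them with all high source neurons negative.

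*The output.* Take one ratio in each of $(0,1),(1,2),\dots,(w-1,w)$, each with two values of $\mu$. The vectors $h^L$ then span $\mathbb R^w$ affinely.

*Layer $2$.* Neuron $j$ has a mark in each interval $(i,i+1)$ with $1\le i\le n_1$. Consider a function satisfying (1) that vanishes at these marks. On each interval it is a multiple of $z^2_j$. The factors agree, because $z^2_j\ne0$ at $2,\dots,n_1$. By (1) the function is then a multiple of $z^2_j$ on the whole line. So these $n_1$ vectors $h^1$ are affinely independent.

Making one $x_i$ with $2\le i\le k$ slightly positive acts on the line as a small change of biases. By Lemma 3.4(1) it gives a further mark. The $k-1$ marks so obtained supply the remaining dimensions.

*Layer $1$.* One mark per neuron suffices, since nearby points of its hyperplane are marks too. Lemma 4.4 applies at each $P(i)$. The jump of $P'$ there is $(w+1,1)$, $(-2w-2,-1)$ or $(\pm(2w+2),0)$, and $g-\tau^*\mu$ vanishes on none of these. So $x_1=i$ is a mark.

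For $[x_i]_+$, set $x_i=0$ and choose $x_1\in(2,3)$ so that the ratio $\tau$ of $z^2$ lies in $(2i+1,2i+2)$ and $\psi(\tau)<0$. Of the two neurons fed by $[x_i]_+$, only $2i+1$ is active. Hence $\omega=-Kc_{2i+1}\ne0$. ∎

We now insert the checker. For $0<\delta\le1$, the function

$$s=\delta\big([1-x_1]_++[x_1-n_1]_+\big)$$

satisfies (1). The second layer will supply the vector $t^2=(p_1,\dots,p_k,U_1,U_2)$, where

$$p_1=\Big[\frac{s}{2M+2}-1\Big]_+,\quad p_i=\Big[\frac s2-1-[x_i]_+\Big]_+\ (i\ge2),\quad U_1=[s-1]_+,\quad U_2=\Big[\frac s2-1\Big]_+.$$

Let $\alpha_1,\dots,\alpha_{k+2}\in(0,1]$ be the coefficients of $s$ in these expressions, and put

$$\mathcal W=\{x:x_1\le1,\ s\ge1\}.$$

The quantity $u=U_1-2U_2$ lies in $[0,1]$, and $p=0$ when $u<1$. Every $p\in\Lambda$ occurs with $u=1$ at a point of $\mathcal W$: take $s=(2M+2)(p_1+1)$ and adjust the $x_i$.

Place the checker in layers $3,\dots,4r+4$, and copy its output up to layer $L$. Carry $u$ along up to layer $L-1$, and replace each bias by a weight from $u$. This gives a recursion $t^{l+1}=[Q^{l+1}(y)t^l]_+$ of width at most $13q$, with $t^L=uG_y(p)$.

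Assign to the coordinates of $t^l$ disjoint pairs $(j,j')$ of indices at least $3$, with $c^l_jc^l_{j'}<0$, as follows.

- In layer $2$, coordinate $i$ receives $(2i+1,2i+2)$.
- In a source layer, the $A_a$ receive pairs with $j$ high and $j'$ low. These use all $2q$ high neurons.
- In a target layer, the $B_b$ receive pairs of high neurons. These also use all high neurons.
- Every other coordinate receives two low neurons.

This is possible because the signs of the $c^l_j$ alternate and there are $\lfloor(m-3)/2\rfloor\ge13q$ disjoint consecutive low pairs. The partners of the high source neurons take up $q$ of them.

Let $E^l$ be the matrix with columns $\mathbf e_j+|c^l_j/c^l_{j'}|\mathbf e_{j'}$, and let $R^l$ read off the first member of each pair. Then

$$R^lE^l=\mathrm{Id},\qquad c^l\cdot E^lt=\mu(E^lt)=0,\qquad[E^lt]_+=E^l[t]_+.\tag{3}$$

**Definition 4.6.** The network $\theta(y)$ is obtained from the host by adding

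$$s\Big(-\mathbf e_1+\sum_{i=1}^{k+2}\alpha_iE_i\Big)\ \text{ to }z^2,\qquad\varepsilon E^{l+1}Q^{l+1}(y)R^lh^l\ \text{ to }z^{l+1}\quad(2\le l<L).$$

Only its free blocks depend on $y$. We fix $\delta,\varepsilon>0$ so small that Lemma 4.5 applies for all $y\in[0,nM^k]^n$. We also require that, for $h^l$ in the cone

$$\mathcal C=\{h\ge0:h_j\le2\mu(h)\text{ for all }j\},$$

the term added to $z^{l+1}$ has sup norm at most $\eta\,\mu(h^l)$. Here $\eta>0$ is chosen with $(\|c^l\|_1+1)\eta<\frac14$ for all $l$.

**Lemma 4.7.** *On $\mathcal W$ we have $h^l=\varepsilon^{l-2}E^lt^l$ for $l\ge2$. Outside $\mathcal W$, the function $f_{\theta(y)}$ does not depend on $y$. Hence all $\theta(y)$ with $y\in\Gamma$ have the same function $f\ge0$, and $f$ vanishes on $\mathcal W$.*

*Proof.* The vector $Z(-1,0)$ has entry $1$ at index $1$ and entry $-1$ elsewhere. So $h^2=E^2t^2$ on $\mathcal W$, and (3) gives the first claim by induction.

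Outside $\mathcal W$ we have $h^2\in\mathcal C$, by the following three cases, in which $P(x_1)=(g,\mu)$.

- If $x_1\le1$ and $s<1$, then $h^2=(1-s)\mathbf e_1$.
- If $1\le x_1\le n_1$, then $z^2_j\le z^2_0$ for $j\ge2$.
- If $x_1\ge n_1$, then $s\le x_1-n_1\le|g|+1$. So $z^2_j\le g-2+s\le2[g]_+=2h^2_0$ for $j\ge2$.

If $h^l\in\mathcal C$, then $z^{l+1}_j\le z^{l+1}_0-(2-\eta)\mu(h^l)$ for $j\ge2$. Hence all later layers lie in $\mathcal C$ too.

Suppose that a high neuron of a source layer $l$ is active. Then $\mu=\mu(h^{l-1})>0$, and $\tau=c^{l-1}\cdot h^{l-1}/\mu$ exceeds $m-\eta$. Moreover $\|h^l-\mu\gamma(\tau)\|_\infty\le\eta\mu$ and $\mu(h^l)=\mu\tau$. By Remark 4.2(4), every high $j$ satisfies

$$z^{l+1}_j\le\mu\big(S\tau+\|c^l\|_1\eta\big)-m\mu\tau+\eta\mu\tau<0.$$

So each free block either multiplies zero, or feeds neurons that are inactive for every $y$. By induction no $h^l$ depends on $y$. ∎

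**Lemma 4.8.** *For $y\in\Gamma$, the network $\theta(y)$ is rigid.*

*Proof.* Let $\theta'$ be close to $\theta(y)$, with $[f_{\theta'}]_+\equiv f$. Fix the finitely many points that Lemma 4.5 provides for $\theta(y)$.

We first show that, after rescaling, $\theta'$ agrees with $\theta(y)$ outside the free blocks. Suppose this holds before layer $l$. Property $(*)$ holds for both networks, so they have the same $h^{l-1}$ at the fixed points.

Let $v$ in layer $l$ be locked on $I$. In each network, its bias and its weights from $I$ define an affine function on $\mathbb R^I$. By Lemma 3.4(2), both functions vanish at the same $|I|$ affinely independent points. They are non-zero, so they are proportional, with a factor close to $1$. We rescale $v$ to make them equal. This completes the induction. The last $w+1$ points then determine the output weights and bias. In particular $f_{\theta'}\ge0$, so $f_{\theta'}\equiv f$.

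Rows $0$ and $1$ of layers $3,\dots,L$ are those of the host, so (2) holds for $\theta'$. On $\mathcal W$ we have $\mu(h^L)\le f=0$. Therefore

$$c^l\cdot h^l=0\quad\text{on }\mathcal W\qquad(2\le l<L).\tag{4}$$

Next we treat the free blocks in order. Suppose that the blocks of $\theta'$ before block $\lambda$ are those of some $\theta(y')$ with $y'$ close to $y$. Let $X$ be the difference between block $\lambda$ of $\theta'$ and that of $\theta(y')$. Choose a point of $\mathcal W$ with $u=1$ and with $p\in\Lambda$ of address $e=(2q\lambda+a)q+b$.

By Lemmas 3.7(2) and 4.7, the only active high source neuron is the first member $i$ of the pair of $A_a$. In both networks, the only active high target neurons are the pair $(j,j')$ of $B_b$. In the target layer, (3) for $\theta(y')$ and (4) for $\theta'$ give

$$c_jX_{ji}+c_{j'}X_{j'i}=0.$$

Thus $(X_{ji},X_{j'i})$ is a multiple of $(1,|c_j/c_{j'}|)$, which is exactly the effect of changing $y'_e$. As $a$ and $b$ vary, these entries exhaust the block.

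Hence $\theta'=\theta(y')$ for some $y'$ close to $y$. On $\mathcal W$ its output is a positive multiple of $uG_{y'}(p)$, and this vanishes. Lemma 3.7(3) gives $y'=y$. ∎

**Lemma 4.9.** *For distinct $y,y'\in\Gamma$, no permutation and rescaling of neurons carries $\theta(y)$ to $\theta(y')$.*

*Proof.* In layers $1$ and $2$, the rows with their biases do not depend on $y$. Within a layer they are non-zero and pairwise non-proportional, since each neuron has a mark. In later layers, row $j$ begins with $\pm(c_0-j,c_1-j)$. These vectors are pairwise non-proportional, since $c_0\ne c_1$. By induction on the layers, the permutation and the rescaling must both be trivial. ∎

## 5 Counting Equivalent Neural Networks

In this section we bound the topology of an arbitrary class and compare the bound with the construction.

**Proposition 5.1.** *For $1\le d\le w$ and every network $\mathcal N_0$,*

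$$\log\beta(\mathcal S_{\mathcal N_0})=O\Big(NL\big(d\log(2w/d)+\min\{w,\log L\}\big)\Big).$$

*Proof.* The class is closed and semialgebraic [16]. So it is homotopy equivalent to its compact part $\{|\mathcal N|\le\rho\}$ for large $\rho$. The complement of that part is the projection of the open set

$$\Omega=\{(\mathcal N,x):|\mathcal N|>\rho\ \text{ or }\ \nu_{\mathcal N}(x)\ne\nu_{\mathcal N_0}(x)\}.$$

Alexander duality and Theorem 2.2 give $\beta(\mathcal S_{\mathcal N_0})\le\sum_{p=1}^N\beta(\Omega_p)$. By adding unused variables, we regard each $\Omega_p$ as an open set of tuples $(\mathcal N,x_1,\dots,x_N)\in\mathbb R^{N(d+1)}$.

Consider $L+2$ groups of continuous functions on this space. For $l\le L+1$, group $l$ contains the differences between pre-activation and threshold in layer $l$, for both $\mathcal N$ and $\mathcal N_0$, at every $x_i$. The last group contains $|\mathcal N|^2-\rho^2$ and all $\nu_{\mathcal N}(x_i)-\nu_{\mathcal N_0}(x_i)$. Each group has at most $2Nw$ members, and each $\Omega_p$ is a union of sign cells.

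Once the signs in the earlier groups are fixed, the members of a group are polynomials of degree at most $L+1$ in $\mathcal N$ and at most $1$ in the inputs. By Proposition 2.3, the number $\sigma$ of sign cells satisfies

$$\log\sigma=O\big(NL(d\log(2w/d)+\log L)\big).$$

Since each function has three possible signs, we also have $\log\sigma=O(NwL)$.

Each cell is a sign cell of $O(NwL)$ polynomials of degree at most $L+2$. Proposition 2.4 gives

$$\log\beta(\Omega_p)\le\log\sigma+O\big(Nd\log(2wL/d)\big).$$

The last term is $O(NLd\log(2w/d))$, and the claim follows. ∎

**Theorem 5.2.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $w\ge60$, $L\ge8$ and $1\le d\le w$, and put $\Phi=d\log(2w/d)$.*

1. *Some function $f:\mathbb R^d\to\mathbb R$ is computed by at least $2^{C_1w^2L^2\Phi}$ rigid networks. They lie in different connected components of their equivalence class, and no permutation of neurons carries one of these components to another.*
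2. *Every equivalence class satisfies $\beta(\mathcal S_{\mathcal N_0})\le2^{C_2w^2L^2(\Phi+\min\{w,\log L\})}$.*

*In particular, if $L\le w^{O(1)}$ or $w=O(d)$, then the largest number of components and the largest sum of Betti numbers are both $2^{\Theta(w^2L^2d\log(2w/d))}$.*

*Proof.* By Lemmas 3.6 and 4.7–4.9, the networks $\theta(y)$ with $y\in\Gamma$ have the properties in (1). Since $M^k\ge4$,

$$\log|\Gamma|=n\log(M^k-1)\ge q^2r^2k\log\kappa.$$

Here $q\ge w/60$ and $r\ge L/11$. If $d\le q$, then $\kappa\ge\max\{2,q/d\}$. So $2w/d\le120\kappa\le\kappa^8$ and $k\log\kappa\ge\Phi/8$. If $d>q$, then $k\log\kappa=q\ge\Phi/120$, since $\Phi\le2w$. This proves (1).

Part (2) is Proposition 5.1. The last assertion follows from $\Phi\ge\max\{d,\log 2w\}$. ∎

**Corollary 5.3.** *Suppose the class in Theorem 5.2(1) is defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$, with arbitrary real coefficients. Then*

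$$CD(1+s/N)\ge(2w/d)^{\Omega(dL)}.$$

*Every cylindrical algebraic decomposition adapted to this class, in any coordinates, has at least $(2w/d)^{\Omega(dLN)}$ cells.*

*Proof.* The class is a union of sign cells, so by Theorem 2.1 it has at most $(CD(1+s/N))^N$ components. The cells of a cylindrical algebraic decomposition are connected, so there are at least as many cells as components. ∎

**Remark 5.4.** The lower bound does not depend on thresholds. For ordinary ReLU networks with an affine output, the proof of Lemma 3.6 shows that the rescalings of each $\theta(y)$, $y\in\Gamma$, form a component of $\{\theta:f_\theta\equiv f\}$.

## 6 Conclusion and Further Study

We have bounded from both sides the number of components of the semialgebraic sets introduced in [16]. The lower bound limits what can be hoped for from their defining polynomials. No quantifier-free description with polynomially many polynomials of polynomial degree exists in general, even at constant depth, or at constant width with a single input.

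Our bounds do not match when $d\log(2w/d)$ is small compared with both $w$ and $\log L$. The extra term $\log L$ comes from counting sign patterns layer by layer. The same term separates the upper and lower bounds for VC dimension in [1], and it would be interesting to know whether it can be removed here.

We have not optimized the constants $60$ and $8$. Another natural question is the smallest depth at which a class with $d=w$ can have $2^{\Omega(w^3)}$ components.
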